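\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Superlinear Convergence in Over-the-Air Federated Learning with Exact Gradient Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order methods are attractive for over-the-air federated learning (FL) because they promise an $\eps$-accurate model after $\mathcal O(\log\log 1/\eps)$ rounds. Such a rate has been claimed for GP-FL, a quasi-Newton scheme in which clients send normalized gradients over a noisy channel and the parameter server (PS) knows the local gradient norms exactly. This paper finds the best constant that such a rate can have, to leading order in the model dimension $d$. We consider a strongly convex global loss and smooth local losses with Lipschitz Hessians, whose gradients all vanish at the optimum. Letting first $\eps\to0$ and then $d\to\infty$, we show that the minimax number of rounds is $(1+o(1))\frac{d^2}{2\ln d}\ln\ln\frac1\eps$ at every positive noise level. The lower bound covers every strategy of the PS and every power-limited use of the channel. It is attained by a finite-difference method that reads only the norms. With noiseless gradient aggregation, the constant is $d/\ln d$ instead. In this limit, any amount of channel noise therefore costs a factor of $d/2$. The constant $d^2/(2\ln d)$ is also optimal for minimizing a single such loss from exact function values.
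\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a parameter server (PS) trains a model on data that stay with the clients \cite{mcmahan}. In each round the PS announces a model and the clients respond with local updates. Over a wireless uplink, the clients can transmit simultaneously and let the channel add their signals \cite{yang20}. This technique, called over-the-air computation (AirComp), makes the duration of a round independent of the number of clients. The training time is then set by the number of rounds.

\subsection{Second-Order Over-the-Air FL}
Newton-type updates have been proposed to reduce this number \cite{yang22,gpfl}. In the GP-FL scheme of Hamidi, Bereyhi, Asaad and Poor \cite{gpfl}, the clients send only gradients, and the PS estimates the Hessian from a window of noisy aggregates. Corollary~1 of \cite{gpfl} states that, given a good initial model and a good Hessian estimate, accuracy $\eps$ is reached in $\mathcal O(\log\log1/\eps)$ rounds. Its proof drops the channel-noise term of the underlying error bound, and it gives no dependence on the model dimension $d$.

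\subsection{Normalization as Side Information}
A power-limited Gaussian channel delivers a bounded number of bits per round, so it cannot support such a rate by itself. However, the PS of \cite{gpfl} has a second source of information. Each client normalizes its gradient before transmission. The PS computes its beamformer and power scaling from effective channels, which are the physical channels divided by the local gradient norms. These norms are thus treated as known without error. Leaving the report of such statistics out of the cost is common in the AirComp literature, as noted in \cite{huang}.

We keep this idealization. The PS then has one noisy vector per round and one exact scalar per client, and a capacity argument no longer rules out superlinear convergence.

\subsection{Motivation and Contributions}
We ask how small the constant in front of $\ln\ln(1/\eps)$ can be made by improving the Hessian estimator, the update rule or the transmission scheme. We assume a strongly convex global loss and smooth local losses with Lipschitz Hessians, all stationary at the optimum. Throughout, $\eps\to0$ with $d$ and the channel fixed, and $o(1)$ in the list below refers to a subsequent limit $d\to\infty$. There are three contributions.

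\noindent$\bullet$ We prove that every scheme needs $(1-o(1))\frac{d^2}{2\ln d}\ln\ln\frac1\eps$ rounds at any positive noise level. The PS may be randomized and have unlimited memory. The clients may send anything over the noisy channel, including coded Hessians or Newton directions. The bound is explicit for every $d\ge2$.

\noindent$\bullet$ We show that the leading constant is attained. A classical method that reuses a finite-difference Hessian achieves it when applied to the reported norms.

\noindent$\bullet$ We show that the optimal constant is $(1+o(1))d/\ln d$ when gradients are aggregated without noise. It is $(1+o(1))d^2/(2\ln d)$ for minimization from exact function values.

The new part is the lower bounds. An exact real answer can carry arbitrarily many bits, so counting information does not suffice. We instead show that the part of the Hessian that has not been measured carries uncertainty about the minimizer from each round into the next.

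\subsection{Related Works}
Lower bounds for over-the-air optimization were proved by Jha, Mayekar and Tyagi \cite{jha21} and by Jha \cite{jha23}. They concern convex problems with stochastic gradients and no exact side information, where the rates are polynomial. Counting arguments for finite-rate links go back to \cite{tsitsiklis}.

The closest earlier work is on the order of iterative methods. Shamanskii \cite{shamanskii} reused a difference Jacobian over several steps, and Brent \cite{brent} optimized and compared the efficiency of such methods. Our upper bounds are instances of their idea; see \cite{doikov} for recent derivative-free versions. Bounds on the attainable order are known for scalar equations \cite{bww} and for stationary iterations in several variables \cite{wozniakowski}. With exact Hessians, a term of order $\log\log1/\eps$ is necessary \cite{arjevani}. Minimizing a quadratic accurately can require $\Omega(d)$ gradients \cite{braverman}. We are not aware of an earlier bound that gives the growth with $d$ of the coefficient of $\ln\ln(1/\eps)$ for arbitrary adaptive methods.

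Boulmezaoud, Cieutat and Daniilidis \cite{bcd} showed that the gradient norm determines a $C^2$ convex function that is bounded below, up to a constant. A stable version is given in \cite{dd}. We use the second-order system of \cite{bcd} to build a loss with a prescribed gradient norm. We also borrow the nested-ball form of hard instances from oracle complexity \cite{ny}, and the argument along a curve of smallest gradients from \cite{kurdyka,dacunto}.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $e_i$ is a standard basis vector. The space $\mathbb S^d$ of symmetric $d\times d$ matrices carries the Frobenius norm $\|\cdot\|_F$ and has dimension
\[
D=d(d+1)/2 .
\]
The semidefinite order is $\preceq$, and $\mathcal H^e$ is $e$-dimensional Hausdorff measure. Boldface is reserved for channel quantities. A constant $C$ may change between occurrences and never depends on $\eps$. All decision rules are Borel measurable.

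\subsection{Organization}
Section~\ref{sec:pre} defines the losses and Section~\ref{sec:air} the uplink. Section~\ref{sec:hess} studies what exact scalars reveal when the Hessian is only approximately known. Section~\ref{sec:main} gives the algorithm and the main results, and Section~\ref{sec:conc} concludes. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Client $k\in[K]$ holds a loss $f_k:\R^d\to\R$. The global loss is $f=\sum_kw_kf_k$, with known positive weights that sum to one. We fix integers $d\ge2$ and $p\ge3$, and numbers $0<\lambda<L$ and $M,R>0$.

\begin{assumption}[Smoothness and convexity]\label{as:1}
Each $f_k$ is $C^p$, with $\|\nabla^2f_k\|\le L$ and $\|\nabla^lf_k\|\le M$ for $3\le l\le p$. The global loss satisfies $\nabla^2f\succeq\lambda I$, and its minimizer satisfies $\|\theta^\star\|\le R$.
\end{assumption}

\begin{assumption}[Interpolation]\label{as:2}
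$\nabla f_k(\theta^\star)=0$ for all $k$.
\end{assumption}

These losses form a subclass of those allowed by Assumption~1 of \cite{gpfl}. Our lower bounds therefore hold for that larger class too.

From the local gradient norms, the PS can evaluate
\[
W(\theta)=\sum_kw_k\|\nabla f_k(\theta)\|^2 .
\]
Put $v=\theta-\theta^\star$ and $A=\sum_kw_k(\nabla^2f_k(\theta^\star))^2$. Jensen's inequality gives $W\ge\|\nabla f\|^2$. Together with Taylor's theorem, this yields
\begin{align}
\lambda^2\|v\|^2\le W(\theta)&\le L^2\|v\|^2,\label{eq:sandwich}\\
|W(\theta)-v\tp Av|&\le LM\|v\|^3.\label{eq:taylor}
\end{align}
In particular, $A\succeq\lambda^2I$. Near the optimum, each round thus gives one value of an almost quadratic function whose Hessian has $D$ unknown entries.

\section{Over-the-Air Aggregation}\label{sec:air}
\subsection{Uplink Model}
In round $t$, the PS broadcasts one model $\theta_t$ and any control message. It learns $\|\nabla f_k(\theta_t)\|$ exactly for every $k$. Its antenna array also receives
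\begin{equation}\label{eq:channel}
\mathbf r_{t,j}=\sum_{k}\mathbf h_{t,k}\,\mathbf x_{t,k}[j]+\mathbf n_{t,j},\qquad j\in[d].
\end{equation}
The noise vectors are independent $\mathcal{CN}(0,\sigma^2I)$ with $\sigma>0$. The channel vectors are known to all parties, are independent of the losses and the noise, and satisfy $\E\|\mathbf h_{t,k}\|^2\le\Gamma<\infty$. The transmitted signals obey $\|\mathbf x_{t,k}\|^2\le d\mathsf P$.

In GP-FL, $\mathbf x_{t,k}$ is a scaled normalized gradient, or zero if client $k$ is not scheduled. We allow it to be any function of the losses and the past. The PS may process its observations in any way, and all parties may randomize. This covers every choice of beamforming, scheduling, coding and Hessian estimation.

\begin{definition}[Round complexity]
$T_\eps$ is the least $T$ for which some scheme outputs, after $T$ rounds, a model $\theta_{T+1}$ with $\E\|\theta_{T+1}-\theta^\star\|\le\eps$ for all losses satisfying Assumptions~\ref{as:1} and~\ref{as:2}.

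$T_\eps^{\rm id}$ is the same quantity for the \emph{ideal uplink}. There, \eqref{eq:channel} is replaced by the exact sum $\sum_{k\in\mathcal S_t}w_k\nabla f_k(\theta_t)$ over a set $\mathcal S_t$ chosen by the PS.
\end{definition}

\subsection{Contribution of the Noisy Signal}
Draw the losses at random, independently of everything else. Let $\PP$ be the joint law of the losses and a run of $T$ rounds. Let $\PP_\circ$ be the corresponding law in the \emph{silent experiment}, where the PS still learns the norms but receives $\mathbf r_{t,j}=\mathbf n_{t,j}$. A standard change of measure compares the two.

\begin{lemma}\label{lem:kl}
For every event $\mathcal E$,
\[
\PP(\mathcal E)\ln\frac1{\PP_\circ(\mathcal E)}\le\frac{K^2\Gamma d\mathsf P}{\sigma^2}\,T+\ln2 .
\]
\end{lemma}
\begin{proof}
Include the channels and all random seeds in both laws. By the chain rule, the relative entropy of $\PP$ with respect to $\PP_\circ$ is $\sigma^{-2}\sum_{t,j}\E\|\sum_k\mathbf h_{t,k}\mathbf x_{t,k}[j]\|^2$. By Cauchy--Schwarz, this is at most $TK^2\Gamma d\mathsf P/\sigma^2$. Apply the data-processing inequality to the indicator of $\mathcal E$.
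\end{proof}

\begin{remark}
Superlinear convergence needs some restriction on the local losses, such as Assumption~\ref{as:2}. Suppose that $f_1(\theta)=u\tp\theta$, with $u$ uniform on a sphere, and that the other losses are known strongly convex quadratics. The norms do not depend on $u$, so the silent PS reaches accuracy $2\eps$ with probability $\mathcal O(\eps)$. Lemma~\ref{lem:kl} then forces $\Omega(\log1/\eps)$ rounds.
\end{remark}

\section{Hessian Estimation from Exact Scalars}\label{sec:hess}
By Lemma~\ref{lem:kl}, a lower bound follows if a PS that sees only the norms succeeds with very small probability. This section prepares such an estimate.

\subsection{Adaptive Polynomial Measurements}
The first tool limits the aim of an adaptive observer. If a polynomial varies in a direction that has not been measured, the observer cannot arrange for it to be nearly zero at the true parameter.

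\begin{lemma}\label{lem:poly}
Let $\omega$ be uniform on a nonempty bounded open semialgebraic set $\Omega\subset\R^n$. Let $\psi_1,\dots,\psi_t,g$ be polynomials of degree at most $k$, and put $y_i=\psi_i(\omega)$. Suppose that the coefficients of $\psi_i$ are functions of $y_1,\dots,y_{i-1}$, and those of $g$ are functions of $y_1,\dots,y_t$. Let $P$ be the orthogonal projector onto $\{\nabla\psi_1(\omega),\dots,\nabla\psi_t(\omega)\}^\perp$, where gradients are taken with the coefficients held fixed. Then, for all $\Lambda>0$,
\[
\PP\big(\|P\nabla g(\omega)\|>\Lambda|g(\omega)|\big)\le C/\Lambda,
\]
where $C$ depends only on $\Omega$, $k$ and $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

The algebraic structure matters here. With arbitrary continuous measurements, $\mathcal O(\log n)$ adaptive queries locate $\omega$ to any precision \cite{krieg}.

\subsection{What an Approximate Hessian Can Achieve}
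As in the analysis of \cite{gpfl}, suppose that the Hessian is known to relative accuracy $\delta$. Let $A_0\in\mathbb S^d$ with $\|A_0-I\|\le1/4$, and let $0<\delta\le1/4$. Draw $\xi$ and $S$ independently and uniformly from the open unit balls of $\R^d$ and $\mathbb S^d$, and put
\begin{equation}\label{eq:Q}
Q(x)=(x-\xi)\tp(A_0+\delta S)(x-\xi).
\end{equation}

\begin{lemma}[Progress at one scale]\label{lem:scale}
A deterministic procedure knows $A_0$ and $\delta$, makes $T\ge0$ adaptive queries in $\R^d$, and outputs $\hat x$. Let $m\ge1$ be an integer.

(a) If a query at $x$ returns $Q(x)$ and $T<D/(1+d/m)$, then
\[
\PP\big(\|\hat x-\xi\|\le\delta^{6m+1}\big)\le C\delta^{1/4}.
\]

(b) If a query returns both $Q(x)$ and $\nabla Q(x)$ and $T<d$, then
\[
\PP\big(\|\hat x-\xi\|\le\delta^{2d-1}\big)\le C\delta^{1/4}.
\]
The constant $C$ depends only on $d$ and $m$.
\end{lemma}
\begin{proof}
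See Appendix~\ref{app:scale}.
\end{proof}

For small $\delta$, part (a) says that each of the first $d$ powers of $\delta$ costs on the order of $d$ values. Gaining many more than $d$ powers costs almost $D$ values, which is the price of measuring the whole Hessian again.

The proof follows an ellipsoid that describes, to first order, the remaining uncertainty about $\xi$. Any Hessian perturbation that the queries have not detected maps the ellipsoid before a query into a controlled multiple of the ellipsoid after it. A single value changes the matrix of the ellipsoid by rank one. These two facts prevent fast shrinking while many perturbations remain undetected.

\subsection{Losses with a Prescribed Gradient Norm}
We will join quadratics of the form \eqref{eq:Q} across many scales. The result must be the squared gradient norm of an admissible loss, with no approximation error, because exact answers could reveal such an error.

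\begin{lemma}\label{lem:eik}
Let $W-\|\cdot\|^2$ be $C^\infty$ with compact support, and let its derivatives of orders $2,\dots,p$ be bounded by $\iota\le1$. Suppose that $W(c)=0$ and $\nabla W(c)=0$ for some $c$. Then there is $F\in C^\infty(\R^d)$ with $\|\nabla F\|^2=W$, such that the derivatives of $F-\frac12\|\cdot\|^2$ of orders $2,\dots,p$ are bounded by $C\iota$. Here $C$ depends only on $d$ and $p$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:eik}.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:main}
\subsection{Newton Steps on the Reported Norms}\label{sec:alg}
The following procedure applies Shamanskii's idea \cite{shamanskii} to $W$. Each evaluation of $W$ takes one round. The procedure has an integer parameter $m\ge1$ and two constants $\rho_0$ and $C_1$, which are fixed in Appendix~\ref{app:upper}.

\smallskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
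\item Evaluate $W$ on a finite $(\lambda\rho_0/L)$-net of the ball of radius $R$. Let $x$ be a point with the smallest value, and set $\rho=\rho_0$.
\item Using $D+d+1$ rounds, form $\hat A\in\mathbb S^d$ by
\begin{align*}
2\rho^2\hat A_{ij}={}&W(x+\rho e_i+\rho e_j)-W(x+\rho e_i)\\
&-W(x+\rho e_j)+W(x).
\end{align*}
\item Set $\eta=\rho$ and repeat the following $m$ times. Using $2d$ rounds, compute
\[
u_i=\frac{W(x+\eta e_i)-W(x-\eta e_i)}{4\eta},\qquad i\in[d].
\]
Then set $x\leftarrow x-\hat A^{-1}u$ and $\eta\leftarrow C_1\rho\eta$.
\item Set $\rho\leftarrow\eta$. Output $x$ if $\rho\le\eps$, and otherwise return to step 2.
\end{enumerate}

\subsection{Convergence Results}
The main result is the following converse.

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $\sigma>0$ and every integer $m\ge1$,
\begin{equation}\label{eq:lower}
\liminf_{\eps\to0}\frac{T_\eps}{\ln\ln(1/\eps)}\ge\frac{D}{(1+d/m)\ln(8pm)}.
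\end{equation}
This holds even if all clients are known to have the same loss.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
As $\eps\to0$, the Hessians of the hard losses tend uniformly to a known multiple of $I$, and their minimizers tend to the origin. The bound therefore persists when the PS is given an initial model and an inverse-Hessian estimate of any fixed accuracy, as in the hypotheses of \cite{gpfl}.
\end{remark}

Algorithm~1 gives a bound of the same form.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every integer $m\ge1$ and every $\eps\le1/e$,
\begin{equation}\label{eq:upper}
T_\eps\le T_0+\frac{D+d+1+2dm}{\ln(m+1)}\,\ln\ln\frac1\eps ,
\end{equation}
where $T_0$ depends neither on $\eps$ nor on the channel.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

To isolate the effect of noise, we also treat the ideal uplink.

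\begin{theorem}\label{th:ideal}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every integer $m\ge1$, the lower and upper limits of $T^{\rm id}_\eps/\ln\ln(1/\eps)$ as $\eps\to0$ lie in
\[
\left[\frac d{\ln(2pd)},\ \frac{d+m}{\ln(m+1)}\right].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ideal}.
\end{proof}

In both models, the two bounds agree to leading order.

\begin{corollary}\label{cor:main}
Fix $p\ge3$ and consider the setting of Theorems~\ref{th:lower}--\ref{th:ideal}. As $d\to\infty$, the lower and upper limits (for $\eps\to0$) of $T_\eps/\ln\ln(1/\eps)$ both equal
\[
\frac{d^2}{2\ln d}\left(1+\mathcal O\Big(\frac{\ln\ln d}{\ln d}\Big)\right).
\]
For $T_\eps^{\rm id}$, the same holds with $d/\ln d$ in place of $d^2/(2\ln d)$. The implied constants depend only on $p$.
\end{corollary}
\begin{proof}
Take $m=\lceil d\ln d\rceil$ in Theorem~\ref{th:lower}, and $m=\lceil d/\ln d\rceil$ in Theorems~\ref{th:upper} and~\ref{th:ideal}.
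\end{proof}

The leading constant is thus unaffected by the transmit power, the number of antennas, the condition number and any fixed amount of extra smoothness. For example, take $d=300$ and $p=3$. The choices $m=3000$ and $m=30$ place the constant of the noisy uplink between $3600$ and $18500$. The choice $m=90$ places that of the ideal uplink between $40$ and $87$.

\begin{corollary}[Function values]\label{cor:dfo}
Consider one loss satisfying Assumption~\ref{as:1}, accessed only through exact function values. The least number of evaluations with which a randomized method guarantees expected error at most $\eps$ satisfies \eqref{eq:lower} and \eqref{eq:upper}. The lower bound holds even if the minimum value is known.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:ideal}.
\end{proof}

\begin{remark}
These results describe the limit of very high accuracy. We do not estimate how small $\eps$ must be in Theorem~\ref{th:lower}, and the initial search makes $T_0$ at least exponential in $d$. Theorem~\ref{th:upper} relies on the norms being exact. Theorem~\ref{th:lower} remains valid if they are rounded, since the PS could do the rounding itself.
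\end{remark}

\section{Conclusion}\label{sec:conc}
For smooth interpolating losses with a strongly convex sum, exact gradient norms make an $\mathcal O(\log\log1/\eps)$ round count possible over a noisy uplink. The best constant is $(1+o(1))d^2/(2\ln d)$, and no Hessian estimator or transmission scheme improves its leading term. Noiseless gradient aggregation is faster by a factor of $(1+o(1))d/2$. The exact constant for a fixed $d$ remains open, as does the accuracy at which the superlinear regime begins.

\appendices

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
In this appendix, ``bounded'' means bounded in terms of $\Omega$, $k$ and $t$. Call a set or map \emph{simple} if it is semialgebraic and is described by a bounded number of polynomials of bounded degree, with arbitrary coefficients. We use the following standard facts \cite{bcr,vdd,yc}.

(S1) A set defined from simple sets by a first-order formula of bounded length is simple. A simple map has a simple right inverse on its image.

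(S2) A simple set has a bounded number of connected components. A simple map of one real variable is $C^1$ on a bounded number of disjoint open intervals, which cover its domain up to finitely many points. If the map is real valued, its graph lies in the zero set of a nonzero polynomial of bounded degree.

(S3) A simple subset of $\Omega$ of dimension at most one has bounded length. In an $e$-dimensional semialgebraic manifold, a semialgebraic subset with empty relative interior is $\mathcal H^e$-null.

We write $\nabla_V$ for the gradient along a manifold $V$.

\emph{Step 1: the posterior density.} We construct increasing $\sigma$-fields $\mathcal F_i\supset\sigma(y_1,\dots,y_i)$, together with $\mathcal F_i$-measurable numbers $B_i$ and simple smooth manifolds $V_i\subset\Omega$. They will satisfy $\E B_i\le C$ and, almost surely,
\begin{equation}\label{eq:post}
\PP(\omega\in\cdot\mid\mathcal F_i)\le B_i\,\mathcal H^{\dim V_i}|_{V_i}.
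\end{equation}
Moreover, the tangent space of $V_i$ at $\omega$ will be $\{\nabla\psi_1(\omega),\dots,\nabla\psi_i(\omega)\}^\perp$. All sets below range over semialgebraic families indexed by the coefficients and the answers, which ensures measurability.

Start with $V_0=\Omega$ and $B_0=1/\mathrm{vol}(\Omega)$. For the inductive step, condition on $\mathcal F_{i-1}$. Write $V=V_{i-1}$, $e=\dim V$, $B=B_{i-1}$ and $\psi=\psi_i$, and let $\pi\le B$ be the conditional density on $V$. Let $V'=\{x\in V:\nabla_V\psi(x)\ne0\}$, and let $V''$ be the relative interior of $V\setminus V'$. By (S3), $\omega\in V'\cup V''$ almost surely. To obtain $\mathcal F_i$, reveal $y_i$ and which of the two sets contains $\omega$.

If $\omega\in V''$, put $V_i=V''\cap\{\psi=y_i\}$. Since $\psi$ is locally constant on $V''$, this is one of a bounded number of open subsets of $V$. Let $B_i$ be $B$ divided by the conditional probability of that subset. This case contributes at most $CB$ to $\E[B_i\mid\mathcal F_{i-1}]$.

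If $\omega\in V'$, put $V_i=V'\cap\{\psi=y_i\}$, a manifold of dimension $e-1$. For $y\in\psi(V')$, define
\begin{align*}
\varrho(y)&=\int_{V'\cap\{\psi=y\}}\frac{\pi}{\|\nabla_V\psi\|}\,d\mathcal H^{e-1},\\
\kappa(y)&=\inf_{V'\cap\{\psi=y\}}\|\nabla_V\psi\| .
\end{align*}
By the coarea formula, $y_i$ has density $\varrho$ on this event, and the new conditional density is $\pi/(\|\nabla_V\psi\|\varrho(y_i))$. We may therefore take $B_i=B/(\kappa(y_i)\varrho(y_i))$. This case contributes at most $B\int_{\psi(V')}dy/\kappa(y)$ to $\E[B_i\mid\mathcal F_{i-1}]$.

We bound this integral as in \cite{kurdyka,dacunto}. For $\eta>0$, (S1) gives a simple map $\zeta:\psi(V')\to V'$ with
\[
\psi(\zeta(y))=y,\qquad\|\nabla_V\psi(\zeta(y))\|\le\kappa(y)+\eta .
\]
Differentiating the identity gives $1\le(\kappa(y)+\eta)\|\zeta'(y)\|$ at all but finitely many $y$. Since $\zeta$ is injective, $\int dy/(\kappa(y)+\eta)$ is at most the length of its image. By (S3), this length is bounded independently of $\eta$. Letting $\eta\to0$ yields $\int dy/\kappa(y)\le C$.

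Hence $\E B_i\le C\,\E B_{i-1}$. In both cases the tangent space of $V_i$ at $\omega$ is that of $V$ intersected with $\nabla\psi(\omega)^\perp$. This completes the induction.

\emph{Step 2: one variable.} Let $u$ be a simple $C^1$ function on a finite interval of length $\ell$, with $|u'|>\Lambda|u|$ throughout. We claim that $\ell\le C/\Lambda$.

The zeros of $u$ are isolated, so their number is bounded. After subdividing, we may assume that there are none. By (S2), $\sum_ja_j(s)u(s)^j=0$ for a bounded number of nonzero polynomials $a_j$ of bounded degree. Choose a subinterval of length $\ell/C$ whose distance from all complex zeros of the $a_j$ is at least $\ell/C$, and fix a point $s_0$ in it. On this subinterval, each $|a_j|$ varies by a bounded factor.

At every point, the two terms of largest modulus in the vanishing sum are within a bounded factor of each other. Thus $\ln|u(s)|$ is within $C$ of one of the boundedly many numbers
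\[
\frac1{j-i}\ln\left|\frac{a_i(s_0)}{a_j(s_0)}\right|,\qquad i\ne j .
\]
The range of $\ln|u|$ on the subinterval therefore has measure at most $C$. It is also an interval of length at least $\Lambda\ell/C$, which proves the claim.

\emph{Step 3: a manifold.} Let $V\subset\Omega$ be a simple smooth manifold of dimension $e$. We show that
\begin{equation}\label{eq:weak}
\mathcal H^e\{x\in V:\|\nabla_Vg(x)\|>\Lambda|g(x)|\}\le C/\Lambda .
\end{equation}
For $e=0$ the set is empty. Otherwise, for each set $\mathcal I$ of $e$ coordinates, let $V_{\mathcal I}$ be the open part of $V$ where the projection to $\R^{\mathcal I}$ has Jacobian greater than $\frac12\binom ne^{-1/2}$. By the Cauchy--Binet formula, these parts cover $V$.

On $V_{\mathcal I}$ the projection gives local coordinates, in which $\|\nabla_Vg\|^2\le\sum_{i\in\mathcal I}|\partial_ig|^2$. It suffices to bound the measure of each set
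\[
\mathcal G=\{x\in V_{\mathcal I}:|\partial_ig|>\Lambda|g|/\sqrt n\}.
\]
The fibers of the projection on $V_{\mathcal I}$ are discrete and simple, so they have bounded size. By the area formula, $\mathcal H^e(\mathcal G)$ is at most $C$ times the volume of the projection of $\mathcal G$.

Intersect this projection with a line in the $i$th coordinate direction. Lift the intersection to $\mathcal G$ by a simple right inverse, and let $u$ be the value of $g$ along the lift. On each interval where the lift is $C^1$, we have $u'=\partial_ig$. By Step~2 and (S2), the intersection has length at most $C/\Lambda$. Fubini's theorem now gives \eqref{eq:weak}.

Finally, $g$ is $\mathcal F_t$-measurable and $P\nabla g(\omega)=\nabla_{V_t}g(\omega)$. By \eqref{eq:post} and \eqref{eq:weak}, the probability in the lemma is at most $C\,\E B_t/\Lambda\le C/\Lambda$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
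By enlarging $C$, we may assume that $\delta$ is small in terms of $d$ and $m$. Put
\[
\Lambda=\delta^{-1/4},\qquad b=\delta^{-3},\qquad A=A_0+\delta S,
\]
so that $\frac12I\preceq A\preceq2I$. Let $v$ denote the function $x\mapsto x-\xi$.

In both parts of the lemma, every scalar answer is $\ell_i(Q)$ for a linear functional $\ell_i$ on polynomials in $x$. The functional is fixed by the answers to earlier queries. As a function of $\omega=(\xi,S)$, the answer is a polynomial of degree at most three. Its derivative in the direction $X=(\tau,Y)\in\R^d\times\mathbb S^d$ is
\begin{equation}\label{eq:diff}
\ell_i\big(\delta\,v\tp Yv-2v\tp A\tau\big).
\end{equation}
Let $\mathcal T_t$ be the space of directions on which \eqref{eq:diff} vanishes for all functionals from the first $t$ queries.

Let $G_t(\xi)$ be the matrix of the map $Y\mapsto(\ell_i(v\tp Yv))_i$, for the same functionals, in a fixed orthonormal basis of $\mathbb S^d$. Its kernel consists of the Hessian perturbations that these queries do not detect. The minors of $G_{t+1}$ are polynomials in $\xi$ of degree at most $2D$. Their coefficients depend only on the answers to the first $t$ queries.

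Apply Lemma~\ref{lem:poly} to each of these minors and to each coordinate of $\hat x-\xi$. By a union bound, outside an event of probability $C/\Lambda$, we have
\begin{equation}\label{eq:minor}
|\partial_\tau g(\xi)|\le\Lambda|g(\xi)|\,\|X\|
\end{equation}
for all $t<T$, all minors $g$ of $G_{t+1}$ and all $X=(\tau,\cdot)\in\mathcal T_t$, and also
\begin{equation}\label{eq:out}
\|\tau\|\le\Lambda\|\hat x-\xi\|\,\|X\|\quad\text{for }X=(\tau,\cdot)\in\mathcal T_T .
\end{equation}
Fix an outcome for which these hold. The rest of the proof is deterministic.

\emph{Step 1: the uncertainty ellipsoids.} Let $P_t$ be the orthogonal projector onto $\mathcal T_t$. Define $\Pi(\tau,Y)=A^{1/2}\tau$ and $\Sigma_t=\Pi P_t\Pi\tp$. Then
\begin{equation}\label{eq:support}
u\tp\Sigma_tu=\max\{(u\tp\Pi X)^2:X\in\mathcal T_t,\ \|X\|\le1\}.
\end{equation}
We have $A=\Sigma_0\succeq\dots\succeq\Sigma_T\succeq0$, and \eqref{eq:out} gives
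\begin{equation}\label{eq:final}
\|\Sigma_T\|\le2\Lambda^2\|\hat x-\xi\|^2 .
\end{equation}

\emph{Step 2: propagation of uncertainty.} Define the subspace
\[
\mathcal Z=\{A^{-1/2}YA^{-1/2}:Y\in\ker G_T(\xi)\}\subset\mathbb S^d .
\]
We claim that for all $t<T$ and all $Z\in\mathcal Z$ with $\|Z\|_F=1$,
\begin{equation}\label{eq:key}
Z\Sigma_tZ\preceq b\,\Sigma_{t+1}.
\end{equation}

Put $Y=A^{1/2}ZA^{1/2}$ and $G=G_{t+1}$, so that $G(\xi)Y=0$ and $\|Y\|_F\le2$. Take $X=(\tau,\cdot)\in\mathcal T_t$ with $\|X\|\le1$. Let $r$ be the rank of $G(\xi)$, and let $\Delta$ be an $r\times r$ minor of largest modulus at $\xi$. If $r=0$, take $\Delta=1$.

For $\xi'$ near $\xi$, define $Y(\xi')$ as follows. Keep the coordinates of $Y$ outside the columns of $\Delta$. Choose the others so that $G(\xi')Y(\xi')$ vanishes in the rows of $\Delta$. Then $Y(\xi)=Y$.

By Cramer's rule, each chosen coordinate is a sum of at most $D$ terms $\pm Y_j\,g/\Delta$, where $Y_j$ is a kept coordinate and $g$ is an $r\times r$ minor. Each remaining entry of $G(\xi')Y(\xi')$ is a sum of the same form with $(r+1)\times(r+1)$ minors. By \eqref{eq:minor}, at $\xi$ we have
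\[
|\partial_\tau(g/\Delta)|\le2\Lambda|g/\Delta| .
\]
The right side is at most $2\Lambda$ for minors of size $r$, and is zero for minors of size $r+1$. Consequently $Y'=\partial_\tau Y(\xi)$ satisfies $\|Y'\|_F\le C\Lambda$ and $G(\xi)Y'+(\partial_\tau G(\xi))Y=0$. The last identity reads
\[
\ell_i\big(v\tp Y'v-2v\tp Y\tau\big)=0
\]
for all functionals from the first $t+1$ queries. Comparing with \eqref{eq:diff}, we find
\[
X'=(\delta A^{-1}Y\tau,\,Y')\in\mathcal T_{t+1}.
\]
Moreover, $\|X'\|\le C\Lambda$ and $\Pi X'=\delta Z\Pi X$. By \eqref{eq:support}, $Z\Sigma_tZ\preceq(C\Lambda/\delta)^2\Sigma_{t+1}$. Since $(\Lambda/\delta)^2=\delta^{-5/2}$, this proves \eqref{eq:key} for small $\delta$.

\emph{Step 3: proof of (a).} Each query now gives one functional. Hence $\dim\mathcal Z\ge D-T$, and $\Sigma_t-\Sigma_{t+1}$ has rank at most one. Suppose, for a contradiction, that $\|\Sigma_T\|\le b^{-4m}$.

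The $m$ intervals $[b^{-4l},b^{4-4l})$, $l\in[m]$, are disjoint. One of them therefore contains at most $Td/m$ of the $Td$ eigenvalues of $\Sigma_0,\dots,\Sigma_{T-1}$. Write this interval as $[s/b^2,sb^2)$, where $b^{2-4m}\le s\le b^{-2}$.

Put $F_t=s(\Sigma_t+sI)^{-1}$, so that $0\preceq F_t\preceq I$. These matrices increase with increments of rank at most one, say $F_{t+1}-F_t=q_tq_t\tp$. Since $F_0\preceq2sI$ and $F_T\succeq(1-b^{-2})I$,
\begin{equation}\label{eq:frame}
\sum_{t<T}q_tq_t\tp\succeq(1-3b^{-2})I .
\end{equation}
Also $q_tq_t\tp\preceq I-F_t$ and $q_tq_t\tp\preceq F_{t+1}$. These imply
\begin{equation}\label{eq:q}
\|q_t\|\le1,\qquad q_tq_t\tp\preceq\Sigma_t/s,\qquad q_t\tp\Sigma_{t+1}q_t\le s .
\end{equation}

Let $Z_1,Z_2,\dots$ be an orthonormal basis of $\mathcal Z$, and let $u$ be a unit eigenvector of $\Sigma_t$ with eigenvalue $\beta$. There are three cases.

If $\beta<s/b^2$, then \eqref{eq:q}, \eqref{eq:key} and $\Sigma_{t+1}\preceq\Sigma_t$ give
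\[
(u\tp Z_iq_t)^2\le\frac{u\tp Z_i\Sigma_tZ_iu}{s}\le\frac{b\beta}{s}\le\frac1b .
\]

If $\beta\ge sb^2$, then $uu\tp\preceq\Sigma_t/\beta$. Using the symmetry of $Z_i$,
\[
(u\tp Z_iq_t)^2\le\frac{q_t\tp Z_i\Sigma_tZ_iq_t}{\beta}\le\frac{bs}{\beta}\le\frac1b .
\]

If $\beta\in[s/b^2,sb^2)$, Bessel's inequality gives
\[
\sum_i(u\tp Z_iq_t)^2\le\|uq_t\tp\|_F^2\le1 .
\]

Sum over $i$, over an orthonormal eigenbasis of $\Sigma_t$, and over $t<T$. The third case occurs at most $Td/m$ times. With \eqref{eq:frame}, we obtain
\[
(1-3b^{-2})(D-T)\le\sum_{t,i}\|Z_iq_t\|^2\le\frac{Td}m+\frac{TdD}b .
\]
The hypothesis on $T$ says that the integer $m(D-T)-Td$ is positive. The last display is therefore false once $b$ is large in terms of $d$ and $m$.

Hence $\|\Sigma_T\|>\delta^{12m}$. By \eqref{eq:final},
\[
\|\hat x-\xi\|>\delta^{6m+1/4}/\sqrt2>\delta^{6m+1}.
\]

\emph{Step 4: proof of (b).} Let $x_1,\dots,x_T$ be the queries. Since $T<d$, some $u\ne0$ is orthogonal to every $x_t-\xi$. The function $x\mapsto(u\tp(x-\xi))^2$ and its gradient vanish at all queries, so $uu\tp\in\ker G_T(\xi)$. Thus $\mathcal Z$ contains $zz\tp$ for some unit vector $z$.

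By \eqref{eq:key}, $z\tp\Sigma_tz\le b\,z\tp\Sigma_{t+1}z$. It follows that $\|\Sigma_T\|\ge b^{-(d-1)}/2$. By \eqref{eq:final},
\[
\|\hat x-\xi\|\ge\tfrac12\delta^{3(d-1)/2+1/4}>\delta^{2d-1}.
\]
This completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:eik}}\label{app:eik}
Put $U(x)=\frac12(W(c+x)-\|x\|^2)$. Then $U(0)=0$ and $\nabla U(0)=0$. The Hessian of $U$ has compact support, and $\|\nabla^lU\|\le\iota/2$ for $2\le l\le p$. Following the connection in \cite{bcd}, we use the decaying solutions of
\begin{equation}\label{eq:ode}
\ddot\gamma=\gamma+\nabla U(\gamma),\qquad\gamma(0)=x .
\end{equation}

Let $\mathcal X$ be the Banach space of continuous paths $[0,\infty)\to\R^d$ with finite norm $\sup_te^{t/2}\|\gamma(t)\|$. Consider the equation
\begin{equation}\label{eq:fix}
\gamma(t)=e^{-t}x-\int_0^\infty\frac{e^{-|t-s|}-e^{-t-s}}2\,\nabla U(\gamma(s))\,ds .
\end{equation}
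The integral operator has norm at most $4/3$ on $\mathcal X$. By Taylor's theorem, $\gamma\mapsto\nabla U\circ\gamma$ is a smooth map of $\mathcal X$ into itself, with derivatives of orders $1,\dots,p-1$ bounded by $\iota/2$.

The right side of \eqref{eq:fix} is thus a contraction with factor at most $2/3$. Its fixed point $\gamma_x$ depends smoothly on $x$. Repeated differentiation of \eqref{eq:fix} bounds the derivatives of $x\mapsto\gamma_x$ of orders $1,\dots,p-1$ by $C$.

Differentiating \eqref{eq:fix} in $t$ shows that $\gamma_x$ solves \eqref{eq:ode}, that $x\mapsto\dot\gamma_x$ is a smooth map into $\mathcal X$, and that
\begin{equation}\label{eq:mom}
-\dot\gamma_x(0)=x+\int_0^\infty e^{-s}\nabla U(\gamma_x(s))\,ds .
\end{equation}
Define
\[
F(c+x)=\frac12\int_0^\infty\big(\|\dot\gamma_x\|^2+W(c+\gamma_x)\big)\,dt .
\]
Differentiate in $x$, integrate by parts and use \eqref{eq:ode}. The result is $\nabla F(c+x)=-\dot\gamma_x(0)$.

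The quantity $\|\dot\gamma_x\|^2-W(c+\gamma_x)$ is constant in $t$ by \eqref{eq:ode}, and it tends to zero. Evaluating it at $t=0$ gives $\|\nabla F\|^2=W$. The derivative bounds follow from \eqref{eq:mom} and the chain rule. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Let $\eps$ be small, and put
\[
\nu=\ln\ln(1/\eps),\qquad a=8pm,\qquad n_\star=D/(1+d/m).
\]
Define $r_0=e^{-\nu^2}$, $r_{j+1}=r_j^{\,a}$ and $\delta_j=r_j^{\,p-1}$. Let $J$ be the largest index with $r_J\ge2\eps$. Then
\begin{equation}\label{eq:J}
J=\left\lfloor\frac{\ln\ln(1/(2\eps))-2\ln\nu}{\ln a}\right\rfloor,
\end{equation}
so $J/\nu\to1/\ln a$ as $\eps\to0$. It suffices to show that, for small $\eps$, no scheme with $T<Jn_\star$ rounds achieves accuracy $\eps$.

\emph{Step 1: the losses.} Draw independent pairs $(\xi_j,S_j)$, $0\le j<J$, as in \eqref{eq:Q}. Starting from $c_0=0$ and $A_0=I$, set
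\begin{gather*}
c_{j+1}=c_j+\delta_jr_j\xi_j,\qquad A_{j+1}=A_j+\delta_jS_j,\\
Q_j(x)=(x-c_j)\tp A_j(x-c_j).
\end{gather*}
Let $\mathcal B_j$ be the closed ball of radius $r_j$ about $c_j$. For small $\eps$, we have $\|A_j-I\|\le1/4$ for all $j$, and $\mathcal B_{j+1}$ lies in the ball of radius $r_j/2$ about $c_j$.

Fix a smooth function $\chi$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Define $W_0=Q_0$ and
\begin{equation}\label{eq:glue}
W_{j+1}(x)=W_j(x)+\chi\Big(\frac{x-c_j}{r_j}\Big)(Q_{j+1}-Q_j)(x).
\end{equation}
By induction, $W_j=Q_j$ on $\mathcal B_j$. In particular, $W_J$ and its gradient vanish at $c_J$. Also, $W_J=W_j$ outside $\mathcal B_j$.

In the variable $z=(x-c_j)/r_j$, the difference $Q_{j+1}-Q_j$ is $\delta_jr_j^2$ times a quadratic polynomial with coefficients bounded by $C$. For $l\le p$, the $l$th derivative of the last term in \eqref{eq:glue} is therefore at most $C\delta_jr_j^{2-l}\le Cr_j$. Summing over $j$, Lemma~\ref{lem:eik} applies to $W_J$ with $\iota=Cr_0$.

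Let $F$ be the resulting function, and give every client the loss $\lambda_0F$, where $\lambda_0=(\lambda+L)/2$. Its Hessian is within $Cr_0$ of $\lambda_0I$, and its derivatives of orders $3,\dots,p$ are at most $Cr_0$. Its minimizer is $c_J\in\mathcal B_0$. Assumptions~\ref{as:1} and~\ref{as:2} thus hold for small $\eps$. Every norm reported in round $t$ equals $\lambda_0\sqrt{W_J(\theta_t)}$.

\emph{Step 2: the silent experiment.} Condition on the channels, the noise and the random seeds. Under $\PP_\circ$, the PS is then a deterministic procedure that evaluates $W_J$ at $\theta_1,\dots,\theta_T$ and outputs $\theta_{T+1}$. Let $t_j$ be the first $t\le T+1$ with $\theta_t\in\mathcal B_j$, and put $t_j=\infty$ if there is none.

We claim that for $0\le j<J$ and every integer $0\le i<n_\star$,
\begin{equation}\label{eq:stage}
\PP_\circ(t_{j+1}=t_j+i\le T+1)\le C\delta_j^{1/4}.
\end{equation}
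Since $W_J=W_{j+1}$ outside $\mathcal B_{j+1}$, the event is unchanged if the PS is run on $W_{j+1}$. Condition further on the pairs with index less than $j$. Since $W_{j+1}=W_j$ outside $\mathcal B_j$, this determines $t_j$ and the run up to the choice of $\theta_{t_j}$.

By \eqref{eq:glue}, each later answer can be computed from one value of $Q_{j+1}$. Moreover,
\[
\frac{Q_{j+1}(c_j+\delta_jr_jx)}{(\delta_jr_j)^2}=(x-\xi_j)\tp(A_j+\delta_jS_j)(x-\xi_j).
\]
If $t_j+i\le T+1$, the next $i$ rounds therefore define a procedure as in Lemma~\ref{lem:scale}(a), with output $\hat x=(\theta_{t_j+i}-c_j)/(\delta_jr_j)$. On the event in \eqref{eq:stage},
\[
\|\hat x-\xi_j\|\le\frac{r_{j+1}}{\delta_jr_j}\le\delta_j^{6m+1},
\]
because $a\ge1+(p-1)(6m+2)$. The lemma proves \eqref{eq:stage}.

Let $\mathcal E=\{\|\theta_{T+1}-c_J\|\le2\eps\}$. On $\mathcal E$ we have $1\le t_0\le\dots\le t_J\le T+1$. Some $j$ then satisfies $t_{j+1}-t_j\le T/J<n_\star$. A union bound over $i$ and $j$ gives
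\begin{equation}\label{eq:silent}
\PP_\circ(\mathcal E)\le C\sum_j\delta_j^{1/4}\le Ce^{-\nu^2/2}.
\end{equation}

\emph{Step 3: restoring the channel.} We have $T\le C\nu$. By Lemma~\ref{lem:kl} and \eqref{eq:silent},
\[
\PP(\mathcal E)\le\frac{C\nu}{\nu^2/2-C}<\frac12
\]
for small $\eps$, uniformly over schemes. The expected error, averaged over the random losses, thus exceeds $\eps$. It therefore exceeds $\eps$ for some fixed admissible losses. Hence $T_\eps\ge Jn_\star$, and \eqref{eq:J} gives \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
By \eqref{eq:sandwich}, some point of the net has $W\le\lambda^2\rho_0^2$. The point selected in step~1 therefore satisfies $\|x-\theta^\star\|\le\rho_0$.

Suppose that $\|x-\theta^\star\|\le\rho\le\rho_0$ at the start of step~2. The second differences recover $A$ exactly from the quadratic in \eqref{eq:taylor}, so $\|\hat A-A\|\le C\rho$. For sufficiently small $\rho_0$, this implies $\|\hat A^{-1}\|\le2/\lambda^2$.

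If $\|x-\theta^\star\|\le\eta\le\rho$ in step~3, then \eqref{eq:taylor} gives $\|u-A(x-\theta^\star)\|\le C\eta^2$. Consequently,
\begin{align*}
\|x-\hat A^{-1}u-\theta^\star\|&\le\|\hat A^{-1}\|\big(\|\hat A-A\|\eta+C\eta^2\big)\\
&\le C_1\rho\eta ,
\end{align*}
for a constant $C_1\ge1$ depending only on $d,\lambda,L,M$. Decrease $\rho_0$ so that $C_1\rho_0\le1/e$. Then $\eta$ remains a valid error bound throughout step~3.

One cycle takes $D+d+1+2dm$ rounds and replaces $C_1\rho$ by $(C_1\rho)^{m+1}$. After $j$ cycles the error is at most $\exp(-(m+1)^j)$. Hence $1+\lfloor\ln\ln(1/\eps)/\ln(m+1)\rfloor$ cycles suffice. Take $T_0$ to be the size of the net plus the length of one cycle. \hfill$\square$

\section{Proofs of Theorem~\ref{th:ideal} and Corollary~\ref{cor:dfo}}\label{app:ideal}
\emph{Lower bound in Theorem~\ref{th:ideal}.} Repeat the construction of Appendix~\ref{app:lower} with $a=2pd$ and $n_\star=d$, and give every client the loss $\lambda_0W_J/2$. The derivative bounds of Step~1 there show that it is admissible.

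All observations in round $t$ are now functions of $\nabla W_J(\theta_t)$. By \eqref{eq:glue}, a gradient of $W_{j+1}$ can be computed from the earlier pairs and one value and gradient of $Q_{j+1}$. Since $a\ge1+2d(p-1)$, we have $r_{j+1}/(\delta_jr_j)\le\delta_j^{2d-1}$.

Step~2 therefore applies directly to the ideal uplink, with part (b) of Lemma~\ref{lem:scale} in place of part (a). If $T<Jd$, the probability of $\mathcal E$ is at most $Ce^{-\nu^2/2}$. Thus $T^{\rm id}_\eps\ge Jd$ for small $\eps$, as required.

\emph{Upper bound in Theorem~\ref{th:ideal}.} This is Shamanskii's method. Initialize as in Algorithm~1 and schedule all clients. Given $\|x-\theta^\star\|\le\rho$, form the matrix $\hat H$ with columns $(\nabla f(x+\rho e_i)-\nabla f(x))/\rho$. Then $\|\hat H-\nabla^2f(\theta^\star)\|\le C\rho$.

Perform $m$ updates $x\leftarrow x-\hat H^{-1}\nabla f(x)$. As in Appendix~\ref{app:upper}, each multiplies the error bound by $C_1\rho$. The first update reuses $\nabla f(x)$, so a cycle takes $d+m$ rounds. It raises $C_1\rho$ to the power $m+1$, and the bound follows.

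\emph{Corollary~\ref{cor:dfo}.} For the lower bound, use the loss $\lambda_0W_J/2$ with the original parameters of Appendix~\ref{app:lower}. Its minimum value is zero. A method that evaluates it is a procedure of the kind covered by \eqref{eq:silent}.

For the upper bound, run Algorithm~1 on $W=2\lambda(f-f(\theta^\star))$. This function satisfies \eqref{eq:sandwich} and \eqref{eq:taylor} with $A=\lambda\nabla^2f(\theta^\star)$. The algorithm uses only differences and comparisons of values, so it does not need to know $f(\theta^\star)$. \hfill$\square$

\end{document}
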